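# Second-order limit value for optimal control with general means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit value of an optimal control problem along long-term evaluations does not depend on the mean that is used, provided the convergence is uniform. We compute the next term of the value, which does depend on it. We work on a compact connected state space under a junction assumption. It holds for locally controllable systems, for strictly dissipative systems with Lipschitz cost, and for continuous superlinear Lagrangians on closed manifolds.

The density of the mean is written as an absolutely continuous profile read on a clock, and the clock satisfies a weak long-term condition. If the profile is positive before its endpoint, or if the Peierls barrier is finite, the second-order term converges uniformly. Its limit is the value of a weighted shortest path problem among Mather measures. Finitely many jumps are allowed if the barrier is finite and the Lax–Oleinik semigroup converges, as for Tonelli Lagrangians.

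In particular, all nonincreasing absolutely continuous discount functions that vanish at infinity select the vanishing discount solution. For nonincreasing weights, the weak long-term condition is necessary and sufficient for this selection to hold in every problem of the class. Non-monotone means can select other solutions, and a continuous nonincreasing discount function can fail to give any limit.

## 1 Introduction

Let a control system $y'(t)=f(y(t),u(t))$ evolve in a compact set $Y$, with running cost $g$. For an *evaluation* $\theta$, that is, a probability measure on $\mathbb R_+$, the value at the initial state $x$ is
$$V_\theta(x)=\inf_u\int_0^\infty g\big(y(t,u,x),u(t)\big)\,d\theta(t).$$
The usual evaluations have density $\lambda\kappa(\lambda t)$, where $\kappa$ is a fixed kernel and $\lambda\to0$. The *Cesàro mean* has $\kappa=\mathbf 1_{[0,1)}$, and the *Abel mean* has $\kappa(t)=e^{-t}$.

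Li, Quincampoix and Renault [7] considered all sequences of evaluations that are asymptotically shift invariant in total variation. They called this the long-term condition (LTC). They proved that a single function $V^*$ is the only possible uniform limit of the values along such sequences.

For a controllable system $V^*$ is a constant $c$, which says nothing about the initial state or about the choice between optimal regimes. That information is carried by the next term, in an expansion $V_\theta=c+\lambda W+o(\lambda)$. Two basic theorems of weak KAM theory give such an expansion. Fathi [5] treats the Cesàro mean for Tonelli Lagrangians. Davini, Fathi, Iturriaga and Zavidovique [3] treat the Abel mean for convex coercive Hamiltonians, and find the *vanishing discount solution*
$$W^*(x)=\min_{\mu\in\mathcal M}\int h(x,y)\,d\mu(y).\tag{1.1}$$
Here $h$ is the Peierls barrier and $\mathcal M$ is the set of Mather measures. We ask what the second term is for a general mean. The answer must depend on the shape of the mean.

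**Example 1.1.** There is a Tonelli Lagrangian on the circle with two optimal rest points $p,q$ for which the Abel mean selects $h(\cdot,q)$. A kernel that rises high enough before it decreases selects $h(\cdot,p)$, up to a constant. These two functions do not differ by a constant (Example 4.5).

We separate the shape of a mean from its speed by writing its density as
$$\lambda\,\rho\big(\sigma([0,t])\big).$$
The *profile* $\rho$ is a function on $[0,1]$ and the *clock* $\sigma$ is a probability measure on $\mathbb R_+$. The clocks are required to satisfy the *weak LTC*, in which total variation is replaced by the bounded Lipschitz distance.

Our main result (Theorem 4.1) gives $V_\theta=c+\lambda W_\rho+o(\lambda)$ uniformly on $Y$, with $W_\rho$ independent of the clock. It holds under assumptions (H1)–(H2) below for absolutely continuous profiles, provided that $\rho>0$ on $[0,1)$ or that $h$ is finite. If $\rho$ is monotone between the successive values $r_0=\rho(0),r_1,\dots,r_m=0$, then
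$$W_\rho(x)=\min_{\mu_1,\dots,\mu_m\in\mathcal M}\ \sum_{i=1}^m r_{i-1}\iint h\,d\mu_{i-1}\,d\mu_i,\qquad \mu_0=\delta_x .\tag{1.2}$$
So the controller picks one Mather measure for each interval of monotonicity, and pays for the transitions at the extrema of the density. If $h$ is finite and the Lax–Oleinik semigroup converges, the profile may also have finitely many jumps. Each jump adds to (1.2) a point of $Y$ that is chosen freely.

For $m=1$, formula (1.2) is (1.1), up to the factor $r_0$. Hence the vanishing discount solution is also selected by hyperbolic, Gaussian and Riesz discounting, and by every random horizon whose law satisfies the weak LTC. Theorem 4.2 shows that this last condition is necessary if the conclusion is to hold for all problems of the class.

Our assumptions do not require controllability. They do force $V^*$ to be constant, so nonexpansive problems with a nonconstant limit value are not covered.

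Earlier work on general means concerns the first term: see [10, 13] in discrete time and [6, 15] for games. The theorem of [3] has been extended to control systems [1], viscous equations [9], state-dependent discount rates [14], rates that change sign with the state [4, 11], perturbed potentials [2] and nonlinear discounts [12]. All of these are stationary problems. I know of no earlier second-order theorem in this setting for general time-dependent weights.

Our upper bound adapts the idea of [3] of testing values against Mather measures. A proof of the exponential case by time averages appears in [12]. Fathi's theorem is an input for the treatment of jumps and is not reproved.

Section 2 gives the assumptions and the basic examples. Section 3 studies the weak LTC. Section 4 states the results, with examples and two counter-examples. The main theorem is proved in Section 5, and the necessity of the weak LTC in Section 6.

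## 2 Preliminaries

The state space $(Y,d)$ is a compact connected metric space. Each control $u$ admissible at $x$ gives a continuous trajectory $y(t)=y(t,u,x)$ in $Y$ and a locally integrable running cost, written $g(t)$. Admissible controls can be shifted in time and concatenated, also along a sequence of times tending to infinity. We assume the following throughout.

**(H1)** There is a constant $G$ such that $g\ge-G$, and such that from each state some control has $g(t)\le G$ for all $t$. For each $M$, the trajectories with $\int_0^1g\le M$ are equicontinuous on $[0,1]$.

**(H2)** (Junction.) For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $d(x,\tilde x)\le\delta$ and a control at $x$ has cost $g$, then some control at $\tilde x$ has a cost $\tilde g$ with
$$\int_0^1(\tilde g-g)\le\varepsilon,\qquad\Big|\int_1^t(\tilde g-g)\Big|\le\varepsilon\quad\forall t\ge1 .$$

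**Lemma 2.1.** *There are $c\in\mathbb R$ and $w\in C(Y)$ such that, for all $x$ and $t$,*
$$w(x)=\inf_u\Big\{\int_0^t(g-c)+w(y(t))\Big\}.$$

**Proof.** Let $v_T(x)=\inf_u\int_0^Tg$, so that $|v_T|\le GT$. By (H2) the functions $v_T$, $T\ge1$, are equicontinuous. Since $Y$ is compact and connected, their oscillations are bounded by some $K$.

By dynamic programming, $\sup v_T$ is subadditive in $T$ and $\inf v_T$ is superadditive. Fekete's lemma gives $c$ with $\inf v_T\le cT\le\sup v_T$. Hence $|v_T-cT|\le K$ for $T\ge1$.

The equicontinuous functions $w_a=\inf_{T\ge a}(v_T-cT)$, $a\geq 1$, increase uniformly to some $w$. They satisfy $w_{a+t}(x)=\inf_u\{\int_0^t(g-c)+w_a(y(t))\}$. Let $a\to\infty$. ∎

We fix $c$ and $w$, and write $\|\cdot\|$ for the uniform norm. The Cesàro values converge uniformly to $c$, so in the setting of [7] we have $V^*=c$ on $Y$.

**Action and dissipation.** Along a trajectory from $x$, put
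$$A(t)=\int_0^t(g-c),\qquad D(t)=A(t)+w(y(t))-w(x).$$
By Lemma 2.1, $D$ is continuous and nondecreasing. By concatenation, from every state there are controls with $D(\infty)$ arbitrarily small. We often use the following consequence of (H1).

$(\ast)$ If $T\ge1$ and $D(T)\le K$, the trajectory has a modulus of continuity on $[0,T]$ that depends only on $K$. Moreover $\int_0^T|g-c|$ is bounded in terms of $K$ and $T$.

**Semigroup.** For $r>0$ let $S^r_t\varphi(x)=\inf_u\{rA(t)+\varphi(y(t))\}$. Thus $S^1_t$ is the Lax–Oleinik semigroup and $S_t^r\varphi=rS^1_t(\varphi/r)$. A *weak KAM solution* is a continuous function fixed by all $S^1_t$. The problem is *stabilizing* if $S^1_t\varphi$ converges uniformly as $t\to\infty$ for every $\varphi\in C(Y)$.

**Mather measures.** Let $\mathcal M_0$ be the set of weak limits of measures $\frac1{T_n}\int_0^{T_n}\delta_{y_n(t)}\,dt$, where $T_n\to\infty$ and the trajectories satisfy $A_n(T_n)/T_n\to0$. This set is nonempty. We denote its closed convex hull by $\mathcal M$.

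**Peierls barrier.** Put
$$h(x,z)=\lim_{\varepsilon\downarrow0}\ \inf\big\{A(t):\ t>1/\varepsilon,\ d(y(0),x)<\varepsilon,\ d(y(t),z)<\varepsilon\big\}.$$
This function is lower semicontinuous, and $w(x)-w(z)\le h(x,z)\le+\infty$. We write $h(\mu,\nu)=\iint h\,d\mu\,d\nu$, and identify points with Dirac masses. The function $W^*$ is defined by (1.1).

**Bias.** A *weight* is a right-continuous function $F:\mathbb R_+\to\mathbb R_+$ of bounded variation with $F(\infty)=0$. For any right-continuous $E$ of bounded variation, integration by parts gives
$$\int_0^TE\,dA=\int_0^TE\,dD+E(0)w(x)-E(T)w(y(T))+\int_{(0,T]}w(y)\,dE .\tag{2.1}$$
So for a weight $F$ the limit $J_F(x,u)=\lim_{T\to\infty}\int_0^TF\,(g-c)\,dt$ exists in $(-\infty,+\infty]$, and
$$J_F(x,u)=F(0)w(x)+\int_{(0,\infty)}w(y)\,dF+\int_0^\infty F\,dD .\tag{2.2}$$
The *bias* is $B_F(x)=\inf_uJ_F(x,u)$. If an evaluation $\theta$ has density $\lambda F$, then
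$$V_\theta=c+\lambda B_F.$$
The bias is also defined when $F$ is not integrable. Since $F(0)\le\operatorname{Var}F$, formula (2.2) gives
$$\|B_F\|\le2\|w\|\operatorname{Var}F,\qquad\int_0^\infty F\,dD\le J_F(x,u)+2\|w\|\operatorname{Var}F .\tag{2.3}$$
The dynamic programming principle reads
$$B_F(x)=\inf_u\Big\{\int_0^TF\,dA+B_{F(T+\cdot)}(y(T))\Big\}.\tag{2.4}$$

Here are three classes of problems that satisfy the assumptions. In the first two, $f$ and $g$ are as in [7]: both are Borel, $g$ is bounded, and $f$ is Lipschitz in $y$ with linear growth, uniformly in the control. The set $Y\subset\mathbb R^n$ is compact, connected and invariant. Then (H1) is clear.

**Example 2.2 (local controllability).** Suppose that for each $\tau>0$, any state can be steered to any state within distance $\delta(\tau)>0$ in time at most $\tau$. Steer $\tilde x$ to $x$ and then copy the control. This gives $|\int_0^t(\tilde g-g)|\le2\tau\sup|g|$ for all $t$, hence (H2). The barrier is finite: follow a control with $D\le1$ for a long time, then reach the target in bounded time.

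**Example 2.3 (strict dissipativity).** Suppose that, for some $\alpha>0$,
$$\langle y_1-y_2,f(y_1,a)-f(y_2,a)\rangle\le-\alpha|y_1-y_2|^2\quad\text{for all } y_1,y_2,a,$$
and that $g$ is Lipschitz in $y$ uniformly in $a$. Using the same control from both states gives (H2). This includes the dynamic $f(y,u)=-y+u$ considered in [7].

**Example 2.4 (Lagrangians).** Let $Y$ be a closed connected Riemannian manifold. The trajectories are the locally absolutely continuous curves of locally finite action, and $g=L(y,y')$ with $L$ continuous and superlinear. Superlinearity and constant curves give (H1).

For (H2), first replace the curve on $[0,1]$ by a minimizing geodesic with the same endpoints, if this lowers the action. The action on $[0,1]$ is then bounded by a constant. So the speed is at most some constant $R\ge1$ on a set of measure at least $1/2$.

Let $\tau=d(x,\tilde x)\le1/4$. Run the curve twice as fast on a subset of that set of measure $2\tau$, and use the time gained to go first from $\tilde x$ to $x$. The new curve agrees with the old one from time $1$ on. Its extra cost is at most $4\tau\max_{|v|\le2R}|L|$. This proves (H2).

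The same argument at the terminal point shows that $h$ is the usual Peierls barrier. It is finite, as in Example 2.2.

If $L$ is *Tonelli* (smooth and superlinear, with positive definite Hessian in the velocity), then $\mathcal M$ is the set of projected minimizing measures of Mather [8]. In this case Fathi's theorem [5] states that the problem is stabilizing. Our time direction is the reverse of that of [3].

## 3 On the weak long-term condition

A *clock* is a probability measure $\sigma$ on $\mathbb R_+$. For $\tau>0$ put
$$BL_\tau(\sigma)=\sup\Big\{\int\big(\chi(t+\tau)-\chi(t)\big)\,d\sigma(t):\ |\chi|\le1,\ \operatorname{Lip}\chi\le1\Big\}.$$

**Definition 3.1.** A sequence of clocks $(\sigma^k)$ satisfies the **weak LTC** if $BL_\tau(\sigma^k)\to0$ for every $\tau>0$.

**Remark 3.2.** The LTC of [7] implies the weak LTC. In particular, the weak LTC holds for the dilations of a fixed density, since translations are continuous in $L^1$. The quantity $BL_\tau$ is subadditive in $\tau$, and it does not increase under convolution.

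The distribution function and the quantile function of $\sigma^k$ are
$$s_k(t)=\sigma^k([0,t]),\qquad t_k(s)=\inf\{t\ge0:s_k(t)\ge s\}\quad(0\le s<1).$$
Thus $t_k(s)\le t$ if and only if $s\le s_k(t)$.

**Definition 3.3.** A **profile** is a right-continuous function $\rho:[0,1]\to\mathbb R_+$ with $\rho(1)=0$. It has finitely many jumps, all in $(0,1)$, and it is absolutely continuous between them.

For a profile $\rho$, the function $F=\rho\circ s_k$ is a weight with $\operatorname{Var}F\le\operatorname{Var}\rho$. On $(0,\infty)$, the measure $dF$ is the image of $d\rho$ under $t_k$. So (2.2) becomes
$$J_F(x,u)=\rho(0)w(x)+\int_{(0,1)}w\big(y(t_k(s))\big)\,d\rho(s)+\int_0^\infty F\,dD .\tag{3.1}$$

**Example 3.4 (random horizons).** Let $\rho(s)=1-s$. Then $F(t)=\sigma^k((t,\infty))$, and (3.1) gives $J_F=\int A\,d\sigma^k$. This is the expected action up to an unobserved horizon with law $\sigma^k$. Every nonincreasing weight with $F(0)=1$ has this form.

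**Example 3.5 (kernels).** Let $\kappa$ be a weight with finitely many jumps that is locally absolutely continuous between them. Then $\kappa(\lambda t)=\rho(1-e^{-\lambda t})$ for the profile $\rho(s)=\kappa(-\log(1-s))$. The clock is exponential with rate $\lambda$.

The next lemma contains all that the proof of the main theorem needs from the weak LTC.

**Lemma 3.6.** *Let $(\sigma^k)$ satisfy the weak LTC.*

*(a) For each $T$, $\sup_t\sigma^k([t,t+T])\to0$. In particular, $t_k(s')-t_k(s)\to\infty$ whenever $s<s'$.*

*(b) Let $\chi_k:\mathbb R\to\mathbb R$ be uniformly bounded, with a common modulus of continuity. For every $q\in L^1(0,1)$ and $\tau\in\mathbb R$,*
$$\int_0^1\big[\chi_k(t_k(s)+\tau)-\chi_k(t_k(s))\big]q(s)\,ds\to0 .$$

**Proof.** (a) The test function $\chi(r)=\min\{1,(r-t-T)^+\}$ gives $\sigma^k([t,t+T])\le BL_{T+1}(\sigma^k)$. The second claim follows from $\sigma^k([t_k(s),t_k(s')])\ge s'-s$.

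(b) For $q=1$, approximate the $\chi_k$ uniformly by functions with a common Lipschitz constant, and apply the definition.

Next let $q=\mathbf 1_{[\alpha,\beta]}$ with $0<\alpha<\beta<1$. Apply the case $q=1$ to the continuous function that equals $\chi_k$ on $[t_k(\alpha),t_k(\beta)]$ and is constant on each side. The two integrands agree unless $t_k(s)$ is within $|\tau|$ of $t_k(\alpha)$ or $t_k(\beta)$. By (a), these $s$ form a set of vanishing measure.

The general case follows because step functions are dense in $L^1$. ∎

## 4 Main Result

We first define the limit problem. The *instants* of a profile $\rho$ are the points of $[0,1]$, together with a symbol $s^-$ placed immediately before each jump $s$. The value $\rho(s^-)$ is the left limit.

A *chain* from $x$ consists of instants $0=e_0\le e_1\le\dots\le e_n=1$ and probability measures $\nu_0=\delta_x,\nu_1,\dots,\nu_n$ on $Y$. For each $i\ge1$ we require $h(\nu_{i-1},\nu_i)<\infty$ and one of the following:

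- $\nu_i\in\mathcal M$;
- $(e_{i-1},e_i)=(s^-,s)$ for a jump $s$, and $\nu_i$ is a Dirac mass.

Define
$$W_\rho(x)=\inf_{\text{chains from }x}\ \sum_{i=1}^n\rho(e_{i-1})\,h(\nu_{i-1},\nu_i).\tag{4.1}$$
The controller is in regime $\nu_i$ between $e_{i-1}$ and $e_i$. Staying in a Mather regime is free. A change of regime costs the barrier, which may be negative, times the current weight.

We call $\rho$ *piecewise monotone* with *nodes* $0=e_0<\dots<e_m=1$ if each piece $(e_{i-1},e_i)$ is either a jump $(s^-,s)$ or a *ramp*. A ramp is an interval on which $\rho$ is continuous and monotone, possibly constant. We then write $r_i=\rho(e_i)$.

**Theorem 4.1.** *Assume (H1)–(H2), and let $(\sigma^k)$ satisfy the weak LTC. Let $\rho_k,\rho$ be profiles such that $\rho_k-\rho$ is continuous and $\operatorname{Var}(\rho_k-\rho)\to0$. Suppose that one of the following holds:*

*(a) $\rho$ is continuous, and positive on $[0,1)$;*

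*(b) $\rho$ is continuous and $h$ is finite;*

*(c) $h$ is finite and the problem is stabilizing.*

*Put $F_k=\rho_k\circ s_k$. Then:*

*(i) $B_{F_k}\to W_\rho$ uniformly on $Y$. If $\theta^k$ has density $\lambda_kF_k$, this means that $V_{\theta^k}=c+\lambda_kW_\rho+o(\lambda_k)$ uniformly.*

*(ii) If $\rho$ is piecewise monotone, then*
$$W_\rho(x)=\min\sum_{i=1}^mr_{i-1}h(\nu_{i-1},\nu_i).$$
*Here $\nu_0=\delta_x$, and $\nu_i$ ranges over $\mathcal M$ for a ramp and over the Dirac masses for a jump.*

*(iii) If $\rho(0)>0$, then $W_\rho/\rho(0)$ is a weak KAM solution.*

For nonincreasing weights the condition on the clock is exact.

**Theorem 4.2.** *Let $(\sigma^k)$ be any sequence of clocks, and put $F_k(t)=\sigma^k((t,\infty))$. The following are equivalent:*

*(i) $(\sigma^k)$ satisfies the weak LTC;*

*(ii) $B_{F_k}\to W^*$ uniformly for every problem satisfying (H1)–(H2);*

*(iii) $B_{F_k}\to W^*$ uniformly for the convex superlinear Lagrangian (6.1) on the two-dimensional torus.*

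**Corollary 4.3.** *Assume (H1)–(H2), let $\kappa$ be as in Example 3.5, and let $\lambda\to0$.*

*(i) If $\kappa$ is continuous and nonincreasing, then $B_{\kappa(\lambda\cdot)}\to\kappa(0)W^*$ uniformly.*

*(ii) The functions $B_{\kappa(\lambda\cdot)}$ converge uniformly to $W_\rho$, where $\rho(s)=\kappa(-\log(1-s))$, in each of these cases: $\kappa$ is continuous and positive; $\kappa$ is continuous and $h$ is finite; the problem is given by a Tonelli Lagrangian.*

**Proof.** For (i) we may assume $\kappa(0)=1$. Apply Theorem 4.1 to the profile $1-s$ and the clocks with densities $-\lambda\kappa'(\lambda t)$. For (ii), use Examples 3.5 and 2.4. ∎

For $\kappa(t)=e^{-t}$ and a convex Lagrangian, (i) recovers the convergence theorem of [3]. It also covers $(1+t)^{-\alpha}$, $e^{-t^2}$ and $(1-t)_+^\alpha$, for every $\alpha>0$.

**Example 4.4.** Besides Abel means, two families of evaluations are studied in [7].

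*Folded normal laws.* Let $\kappa(t)=(2\pi)^{-1/2}\big(e^{-(t-z)^2/2}+e^{-(t+z)^2/2}\big)$. By [7, Appendix], $\kappa$ decreases if $0\le z\le1$, and it increases and then decreases if $z>1$. In the first case the second-order term is $\kappa(0)W^*$. In the second case it is
$$\min_{\mu,\mu'\in\mathcal M}\big\{\kappa(0)\,h(x,\mu)+(\max\kappa)\,h(\mu,\mu')\big\}.$$

*Uniform laws on $[a_k,b_k]$*, with $a_k\to\infty$ and $b_k-a_k\to\infty$. Take $\rho=\mathbf 1_{[1/3,2/3)}$. As clock, take the average of the uniform laws on $[0,a_k]$, $[a_k,b_k]$ and $[b_k,2b_k]$. Under (c),
$$(b_k-a_k)(V_{\theta^k}-c)\to\min_{y,z\in Y,\ \mu\in\mathcal M}\big\{h(y,\mu)+h(\mu,z)\big\}.$$

**Example 4.5.** On the circle let $L(y,v)=\frac12v^2+\Phi(y)-w_0'(y)v$. Here $\Phi$ and $w_0$ are smooth, and $\Phi\ge0$ vanishes exactly at two points $p,q$. Then $c=0$, and $\mathcal M$ consists of the probability measures on $\{p,q\}$.

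The barrier is that of $\frac12v^2+\Phi$, plus $w_0(x)-w_0(z)$. It satisfies the triangle inequality, $h(p,p)=h(q,q)=0$, and $h(p,q)+h(q,p)>0$. Choose $w_0$ so that $h(p,q)=-a<0$. Then $b=h(q,p)>a$.

For a continuous profile that rises from $1$ to $R$ and then decreases to $0$,
$$W_\rho(x)=\min\{h(x,p)-Ra,\ h(x,q)\}.$$
This equals $h(\cdot,q)$ for $R=1$, and $h(\cdot,p)-Ra$ for $R\ge b/a$. The difference $h(\cdot,p)-h(\cdot,q)$ equals $a$ at $p$ and $b$ at $q$, so it is not constant.

The next two counter-examples concern the regularity of the profile.

**Counter-example 4.6 (a continuous kernel with no limit).** On $\mathbb R/\mathbb Z$ take the Tonelli Lagrangian $L=\frac12(v-1)^2-w_0'(y)v$, with $w_0(y)=\sin2\pi y$. Then $c=0$ and $h(x,z)=w_0(x)-w_0(z)$. The only Mather measure is Lebesgue measure, so $W^*=w_0$.

Let $X=\sum_{n\ge1}\varepsilon_n2^{-n}$, where $\varepsilon_n=0$ if $n$ is a square and the other digits are independent fair bits. The kernel $\kappa(t)=\mathbb P(X>t)$ is continuous and nonincreasing. The weight $\kappa(\lambda\cdot)$ corresponds to the random horizon $X/\lambda$.

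Take $\lambda=2^{-j^2-j}$. Then $X/\lambda$ has an independent summand that is uniform on $2^{-j}\mathbb Z\cap[0,2^j)$. So its law has $BL_\tau\le(1+2\tau)2^{-j}$, and Theorem 4.1 gives $B_{\kappa(\lambda\cdot)}(0)\to0$.

Now take $\lambda=2^{1-j^2}$. The fractional part of $X/\lambda$ converges in law to the uniform law on $[0,1/2]$. The trajectory $y(t)=t$ gives
$$B_{\kappa(\lambda\cdot)}(0)\le-\mathbb E\sin(2\pi X/\lambda)\to-2/\pi .$$
So there is no limit, and absolute continuity cannot be weakened to continuity.

**Counter-example 4.7 (a jump without stabilization).** Take $y'=1$ on $\mathbb R/\mathbb Z$, with no control and $g=\cos2\pi y$. Then (H1)–(H2) hold and $h$ is finite. But the Cesàro bias at $0$ is $\sin(2\pi T)/2\pi$, which has no limit.

## 5 Proof of main result: Theorem 4.1

Subsection 5.1 bounds the bias from below by extracting a chain from nearly optimal trajectories. Subsection 5.2 bounds it from above by the cost of any chain. Subsection 5.3 concludes. Throughout, $x_k\to x$ in $Y$.

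### 5.1 The lower bound

First let $\rho$ be piecewise monotone. Choose independent random variables $\xi_0=0,\xi_1,\dots,\xi_m$ as follows. If the $i$-th piece is a jump at $s$, then $\xi_i=s$. If it is a ramp, then $\xi_i$ has density proportional to $|\rho'|$ on it, or is uniform on it when $\rho$ is constant there. Then $\xi_0<\dots<\xi_m$ almost surely, and
$$d\rho=\sum_{i=1}^m(r_i-r_{i-1})\operatorname{Law}(\xi_i).\tag{5.1}$$

**Proposition 5.1.** *Let $\rho$ be any piecewise monotone profile. Let $u_k$ be controls at $x_k$, with trajectories $y_k$, such that $J_k=J_{\rho\circ s_k}(x_k,u_k)$ is bounded. Suppose that for each $i$ the law of $y_k(t_k(\xi_i))$ converges to $\nu_i$. Then $\nu_i$ is a Dirac mass for each jump, and $\nu_i\in\mathcal M$ for each ramp on which $\rho\not\equiv0$. Moreover*
$$\liminf_kJ_k\ge\sum_{i:\,r_{i-1}>0}r_{i-1}h(\nu_{i-1},\nu_i).$$

**Proof.** *Step 1: the inequality.* Put $\tau_i=t_k(\xi_i)$. By (5.1) and Abel summation,
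$$\rho(s_k(t))=\sum_ir_{i-1}\,\mathbb P(\tau_{i-1}\le t<\tau_i).$$
Insert this identity and (5.1) in (3.1). Since $D_k$ is nondecreasing, we may exchange the integrals, and we get
$$J_k=\sum_{i:\,r_{i-1}>0}r_{i-1}\,\mathbb E\big[A_k(\tau_i)-A_k(\tau_{i-1})\big].\tag{5.2}$$

Let $\psi\in C(Y\times Y)$ satisfy $\psi<h$ everywhere. There is $T$ such that $A(t)\ge\psi(y(0),y(t))$ for every trajectory and every $t\ge T$. Otherwise, compactness and the definition of $h$ would give a point where $h\le\psi$.

By Lemma 3.6(a), $\tau_i-\tau_{i-1}\to\infty$ almost surely. All increments of $A_k$ are at least $-2\|w\|$. Using independence, we obtain
$$\liminf_k\mathbb E\big[A_k(\tau_i)-A_k(\tau_{i-1})\big]\ge\iint\psi\,d\nu_{i-1}\,d\nu_i .$$
As $h$ is lower semicontinuous, we can let $\psi$ increase to $h$.

*Step 2: the measures.* The claim for jumps is clear. Fix $\varphi\in C(Y)$ and put $M(\varphi)=\max_{\mu\in\mathcal M}\int\varphi\,d\mu$. Let $[\alpha,\beta]\subset(0,1)$ be an interval on which $\inf\rho>0$. By (2.3), the increase of $D_k$ over $I_k=[t_k(\alpha),t_k(\beta)]$ is at most a constant $K$.

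Given $\varepsilon>0$, there is $T$ such that every trajectory with $D(T)\le K$ satisfies
$$\frac1T\int_0^T\varphi(y(t))\,dt\le M(\varphi)+\varepsilon .$$
Otherwise some measure in $\mathcal M_0$ would contradict the definition of $M(\varphi)$.

Let $\chi_k=\varphi\circ y_k$ on $I_k$, extended by constants. By $(\ast)$ these functions have a common modulus of continuity. Let $q\ge0$ be integrable and supported in $[\alpha,\beta]$. Average Lemma 3.6(b) over $\tau\in[0,T]$:
$$\int\varphi\big(y_k(t_k(s))\big)q(s)\,ds=\int\frac1T\int_0^T\chi_k(t_k(s)+\tau)\,d\tau\ q(s)\,ds+o(1).$$
The window $[t_k(s),t_k(s)+T]$ lies in $I_k$, except for a set of $s\in[\alpha,\beta]$ of vanishing measure. Hence
$$\limsup_k\int\varphi\big(y_k(t_k(s))\big)q(s)\,ds\le M(\varphi)\int q .$$

On a ramp where $\rho\not\equiv0$, the density of $\xi_i$ is an $L^1$ limit of such functions $q$. So $\int\varphi\,d\nu_i\le M(\varphi)$ for every $\varphi$. By the Hahn–Banach theorem, $\nu_i\in\mathcal M$. ∎

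For a general profile we use the following approximation. Let $[\alpha,\beta]$ be the closure of a maximal interval of continuity, with $\beta$ read as $\beta^-$ if it is a jump. Divide it into $N$ equal cells with endpoints $p_0,\dots,p_N$.

Put $e_0=\alpha$ and $e_N=\beta$. For $0<j<N$, let $e_j$ be the leftmost minimum point of $\rho$ on $[p_{j-1},p_{j+1}]$. Let $\hat\rho$ be affine on each cell, with $\hat\rho(p_j)=\rho(e_j)$. Doing this on every interval of continuity gives a piecewise monotone profile $\hat\rho$ with the same jumps as $\rho$. The following lemma is proved in the Appendix.

**Lemma 5.2.** *The sequence $(e_j)$ is nondecreasing. Given $\eta\in(0,1)$, for $N$ large we have $\operatorname{Var}(\rho-\hat\rho)\le\eta$, and $(1-\eta/2)\max\hat\rho\le\min\rho$ on each cell.*

**Corollary 5.3.** *Under the assumptions of Theorem 4.1, $\liminf_kB_{F_k}(x_k)\ge W_\rho(x)$.*

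**Proof.** Take a subsequence realizing $\liminf_kB_{\hat\rho\circ s_k}(x_k)$, and $1/k$-optimal controls. Along a further subsequence, Proposition 5.1 applies to $\hat\rho$. It gives one measure for each cell and one for each jump.

Attach the measure of the cell $[p_{j-1},p_j]$ to the instants $e_{j-1},e_j$. Since $\rho(e_j)=\hat\rho(p_j)$, this gives a chain for $\rho$ whose cost is the sum in the proposition, after the following adjustment.

- If $h$ is finite, use an arbitrary Mather measure on each cell where $\hat\rho\equiv0$. Both adjacent terms have weight zero.
- In case (a), the only such cell is the last one. Drop it, and let the previous measure last until the instant $1$. The remaining barriers have positive weights, so they are finite.

Thus $\liminf_kB_{\hat\rho\circ s_k}(x_k)\ge W_\rho(x)$.

By Lemma 5.2, $\hat\rho$ vanishes on each cell where $\min\rho=0$. On the other cells, $(1-\eta)\max\hat\rho<\min\rho$. Since $\rho_k\to\rho$ uniformly, the function $\rho_k-(1-\eta)\hat\rho$ is nonnegative for large $k$. Its variation is at most $\eta(1+\operatorname{Var}\rho)+o(1)$.

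As $J_F$ is additive in $F$, (2.3) gives
$$\liminf_kB_{F_k}(x_k)\ge(1-\eta)W_\rho(x)-2\|w\|\,\eta\,(1+\operatorname{Var}\rho).$$
Let $\eta\to0$. ∎

### 5.2 The upper bound

**Proposition 5.4.** *Under the assumptions of Theorem 4.1, $\limsup_kB_{F_k}(x_k)\le W_\rho(x)$.*

Add $\eta(1-s)$ to $\rho$ and to each $\rho_k$. By (2.3), this lowers the bias by at most $2\eta\|w\|$. It changes the cost of a fixed chain by $O(\eta)$. We may therefore assume in this subsection that $\rho$ is bounded away from zero on compact subsets of $[0,1)$.

Write $B_k(t)=B_{F_k(t+\cdot)}$. By (2.3) these functions are uniformly bounded. Also by (2.3), nearly optimal controls, including those in (2.4), have bounded dissipation over any interval on which the weight has a fixed positive lower bound.

**Lemma 5.5.** *Let $N\ge1$, and let $a_k$ be times such that $F_k(a_k+\cdot)\to r>0$ uniformly on $[0,N)$.*

*(a) Every subsequence of $(B_k(a_k))$ has a further subsequence that converges uniformly to a continuous function.*

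*(b) If $B_k(a_k+N)\to\varphi$ uniformly, then $B_k(a_k)\to S^r_N\varphi$ uniformly.*

**Proof.** (a) Let $\varepsilon,\delta$ be as in (H2), and let $d(z,\tilde z)\le\delta$. Take a $1/k$-optimal control at $z$, and the control at $\tilde z$ given by (H2). By $(\ast)$, (H1) and (H2), the integrals $\int_0^1|g-c|$ and $\int_0^1|\tilde g-c|$ are bounded.

So on $[0,1]$ the weighted cost increases by at most $r\varepsilon+o(1)$. After time $1$, integration by parts bounds the change by $\varepsilon\operatorname{Var}F_k$. Thus
$$\limsup_k\sup_{d(z,\tilde z)\le\delta}|B_k(a_k)(z)-B_k(a_k)(\tilde z)|\le(r+\operatorname{Var}\rho)\,\varepsilon ,$$
and the proof of Ascoli's theorem applies.

(b) Nearly optimal controls, both in (2.4) and in the definition of $S^r_N\varphi$, have $\int_0^N|g-c|$ bounded. So replacing the weight by $r$ on $[0,N)$ changes the value by $o(1)$. ∎

By Lemma 3.6(a), this lemma applies to $a_k=t_k(s)$ with $r=\rho(s)$. For a jump $s$, it also applies to $a_k=t_k(s)-N$ with $r=\rho(s^-)$.

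The main point is that a bounded time shift has no effect in the limit.

**Lemma 5.6.** *For $s\in[0,1)$ and $\tau>0$, we have $\|B_k(t_k(s)+\tau)-B_k(t_k(s))\|\to0$.*

**Proof.** Put $\Delta_k(t)=\|B_k(t+\tau)-B_k(t)\|$ and $a=t_k(s)$. Define a later time $b$, which also depends on $k$, as follows.

- If $\rho$ has no jump in $(s,1)$, fix $\beta\in(s,1)$ and let $b=t_k(\beta)$.
- Otherwise let $\beta$ be the first jump after $s$. Fix $N>\tau+1$ and let $b=t_k(\beta)-N$.

In both cases $T=b-a\to\infty$. For large $k$, the map $s_k$ sends $[a,b+\tau]$ into a fixed interval on which $\rho$ is absolutely continuous and bounded away from zero. We claim that
$$\Delta_k(a)\le\Delta_k(b)+o(1).\tag{5.3}$$

By (2.4), $B_k(a)$ and $B_k(a+\tau)$ are infima over controls on $[0,T]$, with terminal costs $B_k(b)$ and $B_k(b+\tau)$. Their weights differ by
$$E_k=F_k(a+\tau+\cdot)-F_k(a+\cdot).$$
Nearly optimal controls for either problem have $D(T)$ bounded. So it suffices to show that $\int_0^TE_k\,dA\to0$ for every sequence of initial states and controls with $D(T)$ bounded.

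By Lemma 3.6(a), $E_k\to0$ uniformly on $[0,T]$. So only the last term of (2.1) remains. Let $\chi_k(t)=w(y(t-a))$ on $[a,b]$, extended by constants. That term equals
$$\int_{(a+\tau,b+\tau]}\chi_k(t-\tau)\,dF_k(t)-\int_{(a,b]}\chi_k(t)\,dF_k(t).$$
The variation of $F_k$ over $(a,a+\tau]$ and over $(b,b+\tau]$ tends to zero. So, up to $o(1)$, the term is
$$\int_{(a,b+\tau]}\big[\chi_k(t-\tau)-\chi_k(t)\big]dF_k(t)=\int_0^1\big[\chi_k(t_k(p)-\tau)-\chi_k(t_k(p))\big]\rho_k'(p)\,dp .$$
The equality holds because the bracket vanishes outside $(a,b+\tau]$, and $t_k$ sends no jump of $\rho$ into that interval. The right side tends to zero by $(\ast)$, Lemma 3.6(b) and the convergence $\rho_k'\to\rho'$ in $L^1$. This proves (5.3).

In the first case, (2.3) gives $\limsup_k\Delta_k(b)\le4\|w\|\operatorname{Var}(\rho;[\beta,1])$. Let $\beta\to1$.

In the second case the problem is stabilizing. Take a subsequence realizing $\limsup_k\Delta_k(a)$ along which $B_k(t_k(\beta))\to\varphi\in C(Y)$. With $r=\rho(\beta^-)$, Lemma 5.5(b) gives
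$$\Delta_k(b)\to\|S^r_{N-\tau}\varphi-S^r_N\varphi\| .$$
Let $N\to\infty$. ∎

**Proof of Proposition 5.4.** Fix a chain $(e_i,\nu_i)$ from $x$, and a subsequence realizing the upper limit. By Lemma 5.5(a), we may assume that $B_k(t_k(s))\to\varphi_s\in C(Y)$ uniformly for every jump $s$ and every point $s<1$ among the instants of the chain.

Put $\varphi_1=0$. For a jump $s$, put $\varphi_{s^-}=\lim_{N\to\infty}S_N^{\rho(s^-)}\varphi_s$. This function is continuous by Lemma 5.5. Each $\varphi_e$ is then approximated uniformly, to any accuracy and for all large $k$, by some $B_k(t)$:

- for $e=s<1$, take $t=t_k(s)$;
- for $e=s^-$, take $t=t_k(s)-N$ with $N$ large;
- for $e=1$, take $t=t_k(\beta)$ with $\beta$ close to $1$.

For large $k$, these times are in the same order as the instants.

*Changing regime.* We claim that, whenever $h(z,z')<\infty$,
$$\varphi_e(z)\le\rho(e)h(z,z')+\varphi_e(z'),\qquad\varphi_{s^-}(z)\le\rho(s^-)h(z,z')+\varphi_s(z').\tag{5.4}$$
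Indeed, every trajectory satisfies $\varphi_e(y(0))\le\rho(e)A(\tau)+\varphi_e(y(\tau))$ for all $\tau$. For $e=s<1$, this follows from (2.4) and Lemma 5.6. For $e=s^-$, it holds because $\varphi_{s^-}$ is fixed by $S_\tau^{\rho(s^-)}$. For $e=1$ it is trivial. Continuity and the definition of $h$ give the first inequality.

For the second, use $S_t^{\rho(s^-)}\varphi_s(y(0))\le\rho(s^-)A(t)+\varphi_s(y(t))$, and the uniform convergence of the left side as $t\to\infty$.

*Staying in a regime.* We claim that
$$\int\varphi_e\,d\mu\le\int\varphi_{e'}\,d\mu\qquad\text{for }e<e',\ \mu\in\mathcal M .\tag{5.5}$$
It suffices to treat $\mu\in\mathcal M_0$, generated by trajectories $y_n$ on $[0,T_n]$ with costs $g_n$. Fix $\varepsilon>0$. Choose $k$ and times $a\le a+T$ with $\|B_k(a)-\varphi_e\|\le\varepsilon$ and $\|B_k(a+T)-\varphi_{e'}\|\le\varepsilon$. By (2.4), for $0\le t\le T_n-T$,
$$\varphi_e(y_n(t))\le\int_0^TF_k(a+r)\big(g_n(t+r)-c\big)\,dr+\varphi_{e'}(y_n(t+T))+2\varepsilon .$$
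Integrate in $t$ and divide by $T_n$. We have $F_k\ge0$ and, uniformly in $r\in[0,T]$,
$$A_n(T_n-T+r)-A_n(r)\le D_n(T_n)+2\|w\|=o(T_n).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ gives (5.5).

*Summation.* For each $i$,
$$\int\varphi_{e_{i-1}}\,d\nu_{i-1}\le\rho(e_{i-1})\,h(\nu_{i-1},\nu_i)+\int\varphi_{e_i}\,d\nu_i .$$
If $\nu_i\in\mathcal M$, this follows from the first inequality of (5.4) and from (5.5). Otherwise it follows from the second inequality of (5.4). Summing over $i$ shows that $\varphi_0(x)=\lim_kB_{F_k}(x_k)$ is at most the cost of the chain. ∎

### 5.3 Proof for Parts (i)–(iii)

Corollary 5.3 and Proposition 5.4 show that $B_{F_k}(x_k)\to W_\rho(x)$ whenever $x_k\to x$, also along subsequences. On a compact metric space, this implies that $W_\rho$ is continuous and that the convergence is uniform. This is (i).

For (ii), every choice of $(\nu_i)$ with a finite sum is a chain, so $W_\rho$ is at most the infimum. Conversely, apply Proposition 5.1 to $1/k$-optimal controls for $\rho\circ s_k$, along a subsequence. On a ramp where $\rho\equiv0$, use any Mather measure; such ramps occur only when $h$ is finite. By (i), the resulting sum is at most $W_\rho(x)$.

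For (iii), fix $N\ge1$. By Lemma 3.6(a), the clocks with distribution functions $s_k(N+\cdot)$ also satisfy the weak LTC. So (i) gives $B_k(N)\to W_\rho$. The proof of Lemma 5.5(b) uses only $r=\rho(0)>0$, and it gives $W_\rho=S_N^{\rho(0)}W_\rho$. The semigroup property extends this identity to all $N\ge0$. ∎

**Remark 5.7.** The proof of (ii) also describes the optimal trajectories. For $o(1)$-optimal controls with weight $\rho\circ s_k$, consider the laws of the states $y_k(t_k(\xi_i))$. Every accumulation point of these laws is a minimizer in (ii), up to the measures on ramps where $\rho\equiv0$.

## 6 Discussion on the necessity of the weak long-term condition

**Proof of Theorem 4.2.** Theorem 4.1 with $\rho(s)=1-s$ shows that (i) implies (ii). By Example 2.4, (ii) implies (iii).

We now define the Lagrangian of (iii). Let $b$ be smooth and $8$-periodic, with $b(z)=z$ for $|z|\le2$. On $Y=(\mathbb R/8\mathbb Z)^2$, put $w_0(y)=b'(y_1)b(y_2)$ and
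$$L(y,v)=-\nabla w_0(y)\cdot v+\big(v_1-b(y_2)\big)^2+\big((|v_2|-2)^+\big)^2 .\tag{6.1}$$
The action of any curve from $x$ to $z$ is at least $w_0(x)-w_0(z)$, and resting at the origin costs nothing. Hence $c=0$ and $h(x,z)\ge w_0(x)-w_0(z)$.

Along trajectories that generate a measure $\mu\in\mathcal M_0$, the time average of $(y_1'-b(y_2))^2$ tends to zero. So does the time average of $b'(y_1)y_1'$, which is the derivative of a bounded function. Therefore $\int w_0\,d\mu=0$ for all $\mu\in\mathcal M$, and $W^*\ge w_0$.

Take $\tau\in(0,1]$ and $\chi$ with $|\chi|\le1$ and $\operatorname{Lip}\chi\le1$. Consider the trajectory
$$y_1(t)=\int_t^{t+\tau}\chi,\qquad y_2(t)=\chi(t+\tau)-\chi(t),$$
and let $x=y(0)$. We have $|y_1|\le1$, $|y_2|\le1$, $y_1'=y_2$ and $|y_2'|\le2$. So the last two terms of (6.1) vanish, and $A(t)=w_0(x)-y_2(t)$. By Example 3.4,
$$B_{F_k}(x)\le W^*(x)-\int\big(\chi(t+\tau)-\chi(t)\big)\,d\sigma^k(t).$$
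Taking the supremum over $\chi$ gives
$$BL_\tau(\sigma^k)\le\|B_{F_k}-W^*\|\qquad\text{for }0<\tau\le1 .$$
Since $BL_\tau$ is subadditive in $\tau$, (iii) implies (i). ∎

**Remark 6.1.** Definition 3.1 asks for convergence for each shift separately. Section 6 of [7] asks whether the analogous pointwise condition in total variation, LTC′, is strictly weaker than the LTC. A standard averaging argument shows that the two are equivalent.

Let $n_k(s)$ be the total variation distance between $\theta^k$ and its translate by $s$. It lies between the quantity $TV_s(\theta^k)$ of [7] and $2TV_s(\theta^k)$. The function $n_k$ is lower semicontinuous, is bounded by $1$, and satisfies $n_k(s)\le n_k(r)+n_k(r+s)$. Averaging over $r\in[0,1]$ gives
$$\sup_{s\le S}n_k(s)\le2\int_0^{S+1}n_k(r)\,dr .$$
Under LTC′ the right side tends to zero by dominated convergence.

## 7 Appendix

**Proof of Lemma 5.2.** Suppose that $e_{j+1}<e_j$ for two interior indices. Then both points lie in $[p_j,p_{j+1}]$, and $\rho(e_{j+1})\le\rho(e_j)$. This contradicts the choice of $e_j$ as the leftmost minimum point. So $(e_j)$ is nondecreasing.

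At an interior node, $\hat\rho$ is at most the minimum of $\rho$ on either adjacent cell. At $\alpha$ and $\beta$ we have $\hat\rho=\rho$. There the required inequality is trivial if this value is zero, and otherwise it follows from continuity for large $N$. This proves the inequality on each cell.

It remains to bound the variation. The piecewise affine interpolant of $\rho$ at the points $p_j$ converges to $\rho$ in variation, because $\rho'\in L^1$. The variation of its difference with $\hat\rho$ is
$$R_N(\rho)=\sum_{j=1}^N|\gamma_j-\gamma_{j-1}|,$$
where $\gamma_0=\gamma_N=0$ and $\gamma_j=\min_{[p_{j-1},p_{j+1}]}\big(\rho-\rho(p_j)\big)$ for $0<j<N$.

This expression is defined for every absolutely continuous function. Replacing $\rho$ by $\psi$ changes $\gamma_j$ by at most $\int_{p_{j-1}}^{p_{j+1}}|\rho'-\psi'|$. Hence
$$|R_N(\rho)-R_N(\psi)|\le4\|\rho'-\psi'\|_{L^1}.$$
For $\psi\in C^1$ and cells of length $\delta$, we have $\gamma_j=-\delta|\psi'(p_j)|+o(\delta)$, uniformly for $0<j<N$. So $R_N(\psi)\to0$. By density, $R_N(\rho)\to0$. ∎
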